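\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}

\title{Transfer Learning with Filtered Residuals for Random Forest:\\
Minimax Error Bounds for Every Pair of Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transfer learning in Lipschitz regression when the source and target
regression functions differ in $l$ unknown features out of $d$. For uniform
features, Li and Paul (2025) bounded the mean squared error of a centered
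random forest procedure by roughly $n_t^{-\alpha_t}+n_s^{-\alpha_s\alpha_t}$,
where $\alpha_s\le 2/(d+2)$ and $\alpha_t\le 2/(l+2)$. We propose a forest in
which a residual enters a node only if the source prediction behind it is
accurate at the scale of that node. In their setting its error is
$O(n_t^{-2/(l+2)}+(n_s+n_t)^{-2/(d+2)})$, which is minimax optimal. No minimum
signal condition is needed, and the noise needs only two moments. More
generally, we determine the minimax risk up to constants for \emph{every} pair
of source and target feature distributions, and the forest attains it without
knowing these distributions or the $l$ features. The risk is that of pooling
the two samples when there is no difference, plus that of estimating the
difference when the source function is known. Thus poor overlap between the
domains does not raise the price of the difference. The characterization
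extends to weak features and approximately sparse differences. We also show
that unfiltered residual fitting can lose a polynomial factor.
\end{abstract}

\noindent\textit{MSC2020 subject classifications:} Primary 62G08; secondary
62G20, 62C20.\\
\textit{Keywords:} Transfer learning, random forest, covariate shift, posterior
drift, minimax risk.

\section{Introduction}

Random forests \citep{breiman2001} are a standard tool for regression with
tabular data, where tree ensembles often do better than neural networks
\citep{grinsztajn2022}. Like other nonparametric methods, they need many
observations when the response depends on many features. Transfer learning
addresses a shortage of target observations by borrowing from a larger source
sample. The two populations may differ in their regression functions (posterior
drift), in their feature distributions (covariate shift), or in both. In linear
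models, a common approach is to assume a sparse drift and to correct a source
fit with the target residuals \citep{bastani2021,li2022}.

\citet{lipaul2025} brought this approach to random forests. They fit a centered
random forest (CRF) to $n_s$ source observations, and a second CRF to the
residuals of $n_t$ target observations, with split probabilities given by
distance covariance. They assume uniform features, sub-Gaussian noise, a
difference that involves $l$ of the $d$ features, and a lower bound on the
relevant distance covariances. Their main result (Theorem 3.8 and Corollary 3.9
there) bounds the mean squared error (MSE), up to logarithms, by
\begin{equation}\label{old}
 n_t^{-\alpha_t}+n_s^{-\alpha_s\alpha_t},\qquad
 \alpha_s=\alpha(1/d),\quad \alpha_t\le\alpha(1/l),\quad
 \alpha(p)=\frac{2\log_2(1-p/2)}{2\log_2(1-p/2)-1}.
\end{equation}

Posterior drift has been analyzed for other nonparametric methods.
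\citet{caipu2024} treat differences that are close to a polynomial.
\citet{lin2025} obtain, for kernel methods, minimax rates that add a
pre-training error and a fine-tuning error. \citet{chai2026} obtain rates of
this additive form, with logarithmic factors, for neural networks with variable
selection in a factor model. Their model allows higher smoothness and a more
general link between the domains than ours. The exponents in these results are
set by smoothness and dimension, and they do not describe a source that covers
part of the target population poorly.

Poor coverage is the subject of the literature on covariate shift
\citep{kpotufe2021,pathak2022}. \citet{schmidt2024} express local rates through
a \emph{spread function}, which we use throughout. They and \citet{zam2026} show
that two samples together can give a faster rate than either alone. These works
assume a common regression function. \citet{xiang2026} allow a known link
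between the two functions in one dimension, and \citet{reeve2021} allow both
kinds of shift in classification, over classes of distributions described by a
few exponents.

On the side of forests, the rates of the CRF were obtained by \citet{biau2012}
and \citet{klusowski2021}. They are slower than the minimax rate, which is
attained by Mondrian forests \citep{mourtada2020} and by forests with balanced
split directions \citep{zhang2024}. Random partition ensembles under covariate
shift are studied by \citet{clemens2026}, and offset transfer for causal forests
by \citet{jocteur2026}.

We develop a transfer forest in which each prediction comes with a computable
error score. The residual trees use the source scores as a filter: the smaller a
node is, the more accurate the source prediction must be for a residual to enter
it. At each test point, the scores also decide between the transferred
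prediction and a target-only prediction. Held-out target data then weight the
candidate feature sets. In the setting of \citet{lipaul2025}, the MSE is of
order
\begin{equation}\label{new}
 n_t^{-2/(l+2)}+(n_s+n_t)^{-2/(d+2)}.
\end{equation}
Our main result is more general. For every source design $P$ and target design
$Q$, we give an explicit quantity that is the minimax risk up to constants, and
we show that the forest attains it. The constants do not depend on $P$, $Q$,
$n_s$ or $n_t$. The designs may have atoms, dependent features or different
supports.

The main difficulty is the interaction between the two kinds of shift. Where the
source has few observations, the residuals are biased. A residual forest that
splits on only $l$ features spreads this bias to regions where the source fit is
good. Filtering prevents this, but it may discard most of the target sample. We
prove an inequality, with a universal constant, which shows that the discarded
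residuals do not affect the order of the integrated risk.

To our knowledge, this is the first characterization of the minimax risk under
an unknown sparse difference that holds for each pair of designs, for any
estimator. It also appears to be the first minimax optimal forest for the model
of \citet{lipaul2025}. We claim no novelty for the case of equal regression
functions. Our contribution is the exact price of the difference and a procedure
that pays no more than this price.

\section{Transfer learning with random forest}

We observe a source sample $D_s$ of size $n_s\ge1$ and a target sample $D_t$ of
size $n_t\ge2$, with
\[
 Y_i^{(s)}=f_s(X_i^{(s)})+\epsilon_i^{(s)},\qquad
 Y_i^{(t)}=f_t(X_i^{(t)})+\epsilon_i^{(t)}.
\]
For a vector of feature weights $\lambda\in[0,1]^d$, let
\[
 |x-x'|_\lambda=\max_j\lambda_j|x_j-x_j'|,\qquad
 B_\lambda(x,r)=\{x'\in[0,1]^d:|x-x'|_\lambda\le r\}.
\]
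We write $\one=(1,\dots,1)$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$.

\begin{assumption}\label{a1}
The two samples are independent and each is i.i.d. The source and target
features have arbitrary distributions $P$ and $Q$ on $[0,1]^d$. In both domains
$\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a2}
The functions $f_s,f_t$ are bounded in absolute value by $M$ and are
$L$-Lipschitz for $|\cdot|_{\one}$. For some $\lambda\in[0,1]^d$ and
$\eta\in[0,1]$, there is a function $R$ with
\[
 |R(x)-R(x')|\le L|x-x'|_\lambda,\qquad \|f_t-f_s-R\|_\infty\le\eta .
\]
\end{assumption}

Let $\mathcal F(\lambda,\eta)$ be the class of such pairs $(f_s,f_t)$, and let
$l$ be the number of nonzero $\lambda_j$. We call the difference \emph{exactly
sparse} if $\lambda\in\{0,1\}^d$ and $\eta=0$. The model of \citet{lipaul2025} is
exactly sparse with $P=Q$ uniform; a bound $L_0$ on the partial derivatives
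gives $L=2dL_0$. A small positive $\lambda_j$ describes a weak feature, and
$\eta>0$ allows a small difference in all features.

Our goal is to estimate $f_t$ with small MSE $\E\|\hat f-f_t\|_Q^2$, where
$\|g\|_Q^2=\int g^2\,dQ$. The method uses the bounds $M$ and $\sigma$. It does
not use $P$, $Q$, $L$, $\lambda$ or $\eta$.

\subsection{Review of centered random forest and its transfer version}

A centered tree splits each node at the midpoint of a randomly chosen feature,
until it has about $k_n$ leaves. It predicts by the average response in the leaf
of the test point, or by zero if that leaf is empty. The CRF is the expectation
$\E_\Theta$ of this prediction over the randomization $\Theta$ of the tree.

The procedure of \citet{lipaul2025}, called TLCRF, fits a CRF $\hat f_s$ to $D_s$
and forms the residuals $Y_i^{(t)}-\hat f_s(X_i^{(t)})$. One part of these
determines the split probabilities, through distance covariance
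\citep{szekely2007}. A CRF with about $k_{n_t}$ leaves per tree is fitted to the
other part and added to $\hat f_s$.

\subsection{Proposed transfer learning method}

Our building block, Algorithm~\ref{alg1}, also uses midpoint splits and leaf
averages. It balances the split directions, as advocated by \citet{zhang2024},
and it adapts the leaf size to the local number of observations, as do the
nearest neighbor rules of \citet{zam2026}. The trees differ by a shift of the
root, and the finite family of shifts is a device of \citet{chan1998}. The filter
in step (iii) is the ingredient that is specific to transfer.

\begin{algorithm}[ht]
\caption{Filtered centered forest}\label{alg1}
\textbf{Input:} data $(X_i,Z_i)_{i\le n}$, scores $e_i\in[0,1]$, and weights
$\lambda$ with $l$ nonzero entries.
\begin{enumerate}
\item[(i)] \textbf{Initialize.} Represent each $x$ by
$(\lambda_jx_j)_{j:\lambda_j>0}\in[0,1]^l$. Put $m=2l+1$. Draw $\Theta$
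uniformly from the $m$ points $(i/m,\dots,i/m)$, $1\le i\le m$. The root, at
level $0$, is $\Theta+[-1,1)^l$.
\item[(ii)] \textbf{Split.} Pass from one level to the next by splitting each of
the $l$ features at its midpoint. Nodes of level $k$ are half-open cubes of side
$2^{1-k}$. If $l=0$, each level has one node.
\item[(iii)] \textbf{Filter.} A node of level $k$ admits the observations that
lie in it and have $e_i\le2^{-k}$.
\item[(iv)] \textbf{Stop.} Let $K(x)$ be the largest $k$ such that the level $k$
node of $x$ admits at least $4^k$ observations. Let $T(x)$ be the average of
their responses $Z_i$.
\item[(v)] \textbf{Average.} Return the prediction and its error score,
\[
 \hat g(x)=\frac{\E_\Theta[4^{K(x)}T(x)]}{\E_\Theta[4^{K(x)}]},\qquad
 \hat e(x)=\bigl(\E_\Theta[4^{K(x)}]\bigr)^{-1/2}.
\]
\end{enumerate}
\end{algorithm}

The root admits every observation, so $0\le K(x)\le\log_4n$ and
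$0<\hat e(x)\le1$. The forest has only $2l+1$ trees. All results also hold for
the infinite forest with $\Theta$ uniform on $(0,1]^l$.

Divide $D_t$ into $D_t'$, of size $\lfloor n_t/2\rfloor$, and the rest $D_t''$.
The method has four steps.

\begin{enumerate}
\item[] \textbf{Step 1 (one forest in each domain).} Run Algorithm~\ref{alg1}
with weights $\one$ and zero input scores on $D_s$ and on $D_t'$. Call the outputs
$(\hat f_s,\hat e_s)$ and $(\hat f_t,\hat e_t)$.

\item[] \textbf{Step 2 (filtered residual forest).} For a candidate $\lambda$,
run Algorithm~\ref{alg1} on $D_t'$ with weights $\lambda$, responses
$Y_i^{(t)}-\hat f_s(X_i^{(t)})$ and scores $\hat e_s(X_i^{(t)})$. Call the output
$(\hat R,\hat e_R)$.

\item[] \textbf{Step 3 (transfer where it helps).} For a candidate $\eta$, let
$\hat f_{\lambda,\eta}(x)$ be the truncation to $[-M,M]$ of
\[
 \begin{cases}
 \hat f_t(x)&\text{if }\hat e_t(x)\le\hat e_s(x)\vee\hat e_R(x)\vee\eta,\\
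 \hat f_s(x)+\hat R(x)&\text{otherwise.}
 \end{cases}
\]

\item[] \textbf{Step 4 (weight the candidates).} Let $J=\lceil\log_2n_t\rceil$.
Let $\pi$ be the distribution under which the $d+1$ entries of $(\lambda,\eta)$
are independent, and each equals $0$ with probability $1-1/(d+2)$, equals $1$
with probability $1/(2d+4)$, and equals $2^{-j}$ with probability
$1/\{J(2d+4)\}$ for $1\le j\le J$. The final estimate $\hat f$ is the output of
Algorithm~\ref{alg2} on $D_t''$, with candidates $\hat f_{\lambda,\eta}$ and
initial weights $\pi$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Weighting of candidate forests}\label{alg2}
\textbf{Input:} functions $g_k$, probabilities $w_1(k)=\pi_k>0$, and data
$(X_i,Y_i)_{i\le N}$.\\
Put $V=4\sigma^2+16M^2$. For $i=1,\dots,N$, compute
$\bar g_i=\sum_kw_i(k)g_k/\sum_kw_i(k)$ and
\[
 u_i(k)=\frac{(Y_i-\bar g_i(X_i))^2-(Y_i-g_k(X_i))^2}{2V},\qquad
 w_{i+1}(k)=w_i(k)\Bigl(1+u_i(k)+\frac{u_i(k)^2}2\Bigr).
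\]
Return $N^{-1}\sum_{i=1}^N\bar g_i$.
\end{algorithm}

Algorithm~\ref{alg2} is a progressive mixture rule \citep{juditsky2008}. The
exponential is replaced by a polynomial, in the spirit of \citet{cesa2007} and
\citet{catoni2012}, so that two moments of the noise suffice. The number of
candidates in Step 4 is exponential in $d$. Section~\ref{take} shows how distance
covariance can reduce it to $d+1$.

\section{Theoretical results}

In this section we bound the MSE of $\hat f$ and show that the bound cannot be
improved. We first ask how much of the gap between \eqref{old} and \eqref{new} is
due to the analysis of TLCRF. Theorem 3.8 of \citet{lipaul2025} multiplies the
source error by $4k_{n_t}+2$. A classical property of partition estimates, which
is the first condition in the theorem of \citet{stone1977}, removes this factor.

\begin{prop}\label{p:old}
Consider TLCRF under Assumption~\ref{a1}, with $R=f_t-f_s$. Let $\hat R^\circ$ be
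its residual forest, with the same partitions but with the responses
$R(X_i^{(t)})+\epsilon_i^{(t)}$. Then the MSE of TLCRF is at most
\[
 2\,\E\|\hat R^\circ-R\|_Q^2+8\,\E\|\hat f_s-f_s\|_Q^2 .
\]
\end{prop}

These two expectations are the ones bounded by the two brackets in their
theorem. With those bounds, the rate \eqref{old} of the unchanged procedure
improves to $n_t^{-\alpha_t}+n_s^{-\alpha_s}$. The exponents $\alpha(\cdot)$ are a
limitation of the CRF itself \citep{klusowski2021}, so we now turn to the new
procedure.

The first lemma shows that the score $\hat e$ bounds the error, whatever the
design. Let $\G$ be the $\sigma$-field generated by the features in $D_s$ and
$D_t'$, and write $\|U\|_\G=\E[U^2\mid\G]^{1/2}$. Put $A=2L+\sigma$.

\begin{lemma}\label{l:score}
Run Algorithm~\ref{alg1} with $\G$-measurable $(X_i,e_i)$ and responses
$Z_i=g(X_i)+\xi_i+\epsilon_i$, where $g$ is $L$-Lipschitz for $|\cdot|_\lambda$.
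Suppose that $\|\xi_i\|_\G\le A'e_i+\eta$ for some $A',\eta\ge0$, and that given
$\G$ the $\epsilon_i$ are independent and centered, with variances at most
$\sigma^2$. Then, for every $\G$-measurable point $x$,
\[
 \|\hat g(x)-g(x)\|_\G\le(A+A')\,\hat e(x)+\eta .
\]
\end{lemma}

Next we describe the size of the score. For a distribution $\mu$ on $[0,1]^d$, a
sample size $n$ and a measurable $\rho:[0,1]^d\to[0,1]$, define the \emph{spread}
and the \emph{filtered spread}
\begin{align}
 h(x)=h_{n,\mu,\lambda}(x)&=\min\{r>0:\ nr^2\mu(B_\lambda(x,r))\ge1\},\label{h}\\
 \tau(x)&=\min\{r>0:\ nr^2\mu(B_\lambda(x,r)\cap\{\rho\le r\})\ge1\}.\label{tau}
\end{align}
The first is the spread function of \citet{schmidt2024}, without its logarithm.
It is the radius at which the bias and the standard deviation of a local average
balance. The second is the same radius when only points with $\rho\le r$ may be
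used. The two coincide if $\rho=0$.

\begin{lemma}\label{l:size}
Run Algorithm~\ref{alg1} with $X_1,\dots,X_n$ i.i.d.\ from $\mu$ and
$e_i=\rho(X_i)$. Then, for every $x$,
\[
 \E\,\hat e(x)^2\le36(2l+1)^2\tau(x)^2 .
\]
\end{lemma}

The filtered spread can be much larger than the spread. This does no harm at
points where $\tau<3\rho$, because there the source score $\rho$ is already of
the same size. The following theorem controls all other points. It is the key
step of the analysis.

\begin{theorem}\label{t:key}
For all $n$, $\mu$, $\lambda$ and $\rho$, the functions \eqref{h} and \eqref{tau}
satisfy
\[
 \int_{\{\tau\ge3\rho\}}\tau^2\,d\mu\ \le\ 136\int h^2\,d\mu .
\]
\end{theorem}

For an illustration, take $\lambda=0$, so that the difference is a constant and
$h^2=1/n$. Let $\rho=0$ on a set of mass $q\ge1/n$, and $\rho=1$ elsewhere. The
filter keeps about $nq$ residuals, and $\tau^2=1/(nq)$. But the correction is
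needed only on the set of mass $q$, so its integrated cost is still $1/n$. The
theorem shows that this cancellation holds at all locations and scales at once,
with no regularity of $\mu$ or $\rho$.

We can now state the main results. Let
\[
 h_s=h_{n_s,P,\one},\qquad h_t=h_{n_t,Q,\one},\qquad h_R=h_{n_t,Q,\lambda},
\]
and define
\[
 \Psi_1=\int\{h_t\wedge(h_s\vee\eta)\}^2\,dQ,\qquad \Psi_2=\int h_R^2\,dQ .
\]

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a1} and \ref{a2}, there is a constant $C$, depending only
on $L,M,\sigma$, such that
\begin{equation}\label{known}
 \E\|\hat f_{\lambda,\eta}-f_t\|_Q^2\le C(l+1)^2(d^2\Psi_1+\Psi_2).
\end{equation}
The final estimate, which does not use the true $(\lambda,\eta)$, satisfies
\begin{equation}\label{adapt}
 \E\|\hat f-f_t\|_Q^2\le C(l+1)^2(d^2\Psi_1+\Psi_2)
 +C\,\frac{(l+1)\log(2d+4)+b\log J}{n_t},
\end{equation}
where $b$ is the number of entries of $(\lambda,\eta)$ outside $\{0,1\}$. In
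particular, $b=0$ if the difference is exactly sparse.
\end{theorem}

\begin{theorem}\label{t:lower}
Let the errors be $N(0,\sigma^2)$ and independent of the features. There is a
constant $c>0$, depending only on $L,M,\sigma>0$, such that for all
$P,Q,\lambda,\eta,n_s,n_t$,
\[
 \inf_{\tilde f}\ \sup_{(f_s,f_t)\in\mathcal F(\lambda,\eta)}
 \E\|\tilde f-f_t\|_Q^2\ \ge\ c\,d^{-2}(\Psi_1+\Psi_2).
\]
The infimum is over all estimators, including those that know
$P,Q,\lambda,\eta$.
\end{theorem}

Hence, for fixed $d,L,M,\sigma$, the minimax risk is of order $\Psi_1+\Psi_2$,
uniformly in all other parameters. Since $\Psi_2\ge1/n_t$, the estimate $\hat f$
attains this order for all designs and all exactly sparse differences at once.
For general unknown $(\lambda,\eta)$, its bound has an additional term of order
$(\log\log n_t)/n_t$. The next corollary makes the rates explicit.

\begin{corollary}\label{cor}
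For every $Q$ we have $1/n_t\le\Psi_2\le5n_t^{-2/(l+2)}$. If $P$ and $Q$ are
uniform and $\lambda_{(1)}\ge\dots\ge\lambda_{(d)}$ are the ordered weights, then
$\Psi_1+\Psi_2$ is within universal constant factors of
\[
 (n_s+n_t)^{-\frac2{d+2}}+\Bigl(\eta^2\wedge n_t^{-\frac2{d+2}}\Bigr)
 +\max_{0\le k\le l}
 \Bigl(\frac{\lambda_{(1)}\cdots\lambda_{(k)}}{n_t}\Bigr)^{\frac2{k+2}}.
\]
If moreover the difference is exactly sparse, then
\[
 \E\|\hat f-f_t\|_Q^2\le
 C(l+1)^2\Bigl\{d^2(n_s+n_t)^{-\frac2{d+2}}+n_t^{-\frac2{l+2}}\Bigr\}
 +\frac{C(l+1)\log(2d+4)}{n_t},
\]
and \eqref{new} is the minimax rate.
\end{corollary}

We make some remarks on these results. Bernoulli's inequality gives
$(1-1/(2k))^k\ge1/2$, which is equivalent to $\alpha(1/k)\le2/(k+2)$, with
equality only for $k=1$. So \eqref{new} improves the source exponent in
\eqref{old} for all $d$, and the target exponent for all $l\ge2$. The following
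table gives the rates for $d=50$ and $l=5$, a configuration simulated by
\citet{lipaul2025}. It omits logarithms and uses the most favorable value
$\alpha_t=\alpha(1/5)$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & MSE bound & Target term dominates if\\ \hline
\citet{lipaul2025} & $n_t^{-0.233}+n_s^{-0.0066}$ & $n_s\gtrsim n_t^{35.5}$\\
TLCRF, by Proposition~\ref{p:old} & $n_t^{-0.233}+n_s^{-0.0282}$ & $n_s\gtrsim n_t^{8.3}$\\
Corollary~\ref{cor} (minimax) & $n_t^{-0.286}+n_s^{-0.0385}$ & $n_s\gtrsim n_t^{52/7}$\\ \hline
\end{tabular}
\end{center}
The factor $8^d$ in their bound is also replaced by a polynomial in $d$. For
$l<d$, the rate \eqref{new} is faster than the target-only minimax rate
$n_t^{-2/(d+2)}$ as soon as $n_s/n_t\to\infty$ and $n_t\to\infty$.

For general designs and $\eta=0$, the two terms have a simple meaning, which the
proof of Theorem~\ref{t:lower} makes precise. The term $\Psi_1$ is incurred even
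if $R$ is known, so that the samples can be pooled. The term $\Psi_2$ is incurred
even if $f_s$ is known. It does not involve $P$, although $R$ can be learned only
where both domains have data.

Finally, the method is safe against a useless source. The candidate with
$\lambda=0$ and $\eta=1$ is the truncated target-only forest. By
Lemmas~\ref{l:score}, \ref{l:size} and \ref{l:agg}, the MSE of $\hat f$ is
therefore at most $Cd^2\int h_t^2\,dQ$, whatever the source regression function
is.

\section{Takeaways for residual fitting and distance covariance}\label{take}

One might hope to reach the same rates by combining a good source estimator with
an ordinary smoother of the residuals in the relevant features. The next
proposition shows that this fails, even if those features are known. It fails on
the part of the feature space that the source covers well, so using a
target-only estimate on the remaining part does not repair it.

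\begin{prop}\label{p:filter}
Let the difference be exactly sparse, with a set $S$ of $l$ relevant features
such that $d\notin S$ and $5(l+2)\le4(d+2)$. Let $n_s\ge n_t^{5/4}$ and
$\gamma=\frac12n_t^{-1/(2d+4)}$. Let $Q$ be uniform on $[0,1]^d$ and $P$ uniform
on its subset $\{x_d\ge\gamma\}$. Then
\[
 \E\|\hat f-f_t\|_Q^2\le C'n_t^{-5/(2d+4)},
\]
where $C'$ depends only on $d,L,M,\sigma$. In contrast, consider any estimator
\[
 \tilde f(x)=\tilde f_s(x)+\sum_iW_i(x)\{Y_i^{(t)}-\tilde f_s(X_i^{(t)})\},
\]
where $\tilde f_s$ is computed from $D_s$, and the weights $W_i(x)$ sum to one and
depend on the data only through the target features in $S$. For some
$(f_s,f_t)$ in the class, and a constant $c>0$ depending only on $L$ and $M$,
\[
 \E\int_{\{x_d\ge\gamma\}}(\tilde f-f_t)^2\,dQ\ \ge\ c\,n_t^{-4/(2d+4)}.
\]
\end{prop}

Distance covariance is not needed for the rates, but it is useful for
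computation. Following \citet{li2012} and \citet{lipaul2025}, we rank the features
by their sample distance covariance with the residuals $Z_i$ of Step 2. That is,
let $\hat\omega_j$ be the average of
\begin{equation}\label{kernel}
 |X^{(t)}_{i_1j}-X^{(t)}_{i_2j}|\,
 \bigl(|Z_{i_1}-Z_{i_2}|+|Z_{i_3}-Z_{i_4}|-2|Z_{i_1}-Z_{i_3}|\bigr)
\end{equation}
over all $4$-tuples of distinct indices in $D_t'$. In Step 4, keep only the $d+1$
candidates in which $\eta=0$ and $\lambda$ is the indicator of the $k$ top-ranked
features, $0\le k\le d$. Give them equal initial weights and call the result
$\hat f_{\rm dc}$. Its running time is polynomial in $d$, $n_s$ and $n_t$.

\begin{prop}\label{p:dcov}
Suppose that $P$ and $Q$ are uniform, $n_s\ge n_t\ge8$, the target errors are
independent of the features, and the difference is exactly sparse with relevant
set $S\ne\emptyset$. Let $\omega_j$ be the squared population distance covariance
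between the $j$th feature and $R(X^{(t)})+\epsilon^{(t)}$. If
$\omega_*=\min_{j\in S}\omega_j>0$, then
\[
 \E\|\hat f_{\rm dc}-f_t\|_Q^2\le
 C'\Bigl\{n_t^{-2/(l+2)}+(1+\omega_*^{-2})\bigl(n_s^{-2/(d+2)}+n_t^{-1}\bigr)\Bigr\},
\]
where $C'$ depends only on $d,L,M,\sigma$.
\end{prop}

\section{Conclusion}

We determined the minimax risk of transfer learning with a sparse Lipschitz
difference for every pair of designs, and we attained it with forests of
midpoint-split trees. For uniform features, this replaces the bound of
\citet{lipaul2025} by the optimal rate, under weaker assumptions. For general
designs, the essential step is to filter the residuals by the accuracy of the
source fit. Our results are theoretical and do not cover CART splits or
smoothness beyond Lipschitz. We also leave open whether the term $b\log J/n_t$ in
\eqref{adapt}, which is absent under exact sparsity, can be removed in general.

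\section{Proof of theoretical results}

\subsection{Additional lemmas}

\begin{lemma}\label{l:spread}
The minima in \eqref{h} and \eqref{tau} are attained, and
$n^{-1/2}\le h\le\tau\le1$. Both functions are $1$-Lipschitz for
$|\cdot|_\lambda$. Moreover, for every $x$,
\begin{equation}\label{mass}
 \int_{B_\lambda(x,2h(x))}h^2\,d\mu\ge\frac1{4n}.
\end{equation}
\end{lemma}

\begin{proof}
The function $r\mapsto nr^2\mu(B_\lambda(x,r)\cap\{\rho\le r\})$ is nondecreasing
and right-continuous. It is at most $nr^2$, and it equals $n$ at $r=1$. This
gives the first assertion. If $r$ satisfies the inequality in \eqref{tau} at $x$,
then $r+|x-x'|_\lambda$ satisfies it at $x'$. So $\tau$ is $1$-Lipschitz, and so
is $h$, which is the case $\rho=0$.

For \eqref{mass} we use the halving argument known as Hofer's lemma
\citep{hofer1992}. Start from $x_0=x$. If some point of $B_\lambda(x_j,h(x_j))$
has $h<h(x_j)/2$, call it $x_{j+1}$ and continue. Since $h\ge n^{-1/2}$, the
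process stops at some $x_k$. On $B_\lambda(x_k,h(x_k))$ we have $h\ge h(x_k)/2$,
and this ball has mass at least $1/(nh(x_k)^2)$. It is contained in
$B_\lambda(x,2h(x))$, because $\sum_{j\le k}h(x_j)\le2h(x)$.
\end{proof}

\begin{lemma}\label{l:agg}
Run Algorithm~\ref{alg2} on $N$ target observations, with finitely many fixed
functions $g_k$ bounded by $M$. For every $k$, its output $\bar g$ satisfies
\[
 \E\|\bar g-f_t\|_Q^2\le3\|g_k-f_t\|_Q^2+\frac{4V\log(1/\pi_k)}N .
\]
\end{lemma}

\begin{proof}
The weights are positive, since $1+u+u^2/2\ge1/2$. Let $\Sigma_i=\sum_kw_i(k)$ and
$p_i(k)=w_i(k)/\Sigma_i$. Let $\E_i$ denote expectation given the first $i-1$
observations. With all functions evaluated at $X_i$, we have
$2Vu_i(k)=(g_k-\bar g_i)(2Y_i-g_k-\bar g_i)$. Given $X_i$ and the past, the last
factor has second moment at most $V$. Using also
$\bar g_i=\sum_kp_i(k)g_k$, we get
\[
 \E_iu_i(k)^2\le\frac{\|g_k-\bar g_i\|_Q^2}{4V},\qquad
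 \sum_kp_i(k)\E_iu_i(k)=-\sum_kp_i(k)\frac{\|g_k-\bar g_i\|_Q^2}{2V}.
\]
Hence $\E_i\Sigma_{i+1}\le\Sigma_i$, and $\E\log\Sigma_{N+1}\le0$ by Jensen's
inequality.

For all real $u$ we have $\log(1+u+u^2/2)\ge u-u^2/2$. Indeed, the difference
vanishes at $0$, and its derivative $u(1+u/2+u^2/2)/(1+u+u^2/2)$ has the sign of
$u$. Put $a_i=\|\bar g_i-f_t\|_Q^2$ and $a=\|g_k-f_t\|_Q^2$. Then
$\E_iu_i(k)=(a_i-a)/(2V)$ and $\E_iu_i(k)^2\le(a_i+a)/(2V)$. Since
$\Sigma_{N+1}\ge w_{N+1}(k)$,
\[
 0\ge\log\pi_k+\sum_{i=1}^N\frac{\E a_i-3a}{4V}.
\]
Convexity of $\|\cdot\|_Q^2$ completes the proof.
\end{proof}

The last lemma applies Assouad's method \citep[Chapter 2]{tsybakov2009} with
bumps of varying width.

\begin{lemma}\label{l:assouad}
Suppose we observe independent pairs $(X_i,g(X_i)+\epsilon_i)$, where
$\epsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$, and possibly further
independent data whose law does not depend on $g$. Let $\nu$ be the sum of the
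laws of the $X_i$. Let $\psi:[0,1]^d\to(0,1]$ be $1$-Lipschitz for
$|\cdot|_\lambda$, with $r^2\nu(B_\lambda(x,r))\le2$ whenever $r<\psi(x)$. Let
$0<c_0\le\sigma$. Then for every estimator $\tilde f$ there is a function $g$,
which is $c_0$-Lipschitz for $|\cdot|_\lambda$ and satisfies $|g|\le c_0\psi$,
such that
\[
 \E\|\tilde f-g\|_Q^2\ge2^{-15}c_0^2d^{-2}\int\psi^2\,dQ .
\]
\end{lemma}

\begin{proof}
For $k\ge0$, put $E_k=\{2^{-k-1}<\psi\le2^{-k}\}$ and $a_k=2^{-k-3}$. Only
finitely many $E_k$ are nonempty. Let $z(x)=(\lambda_jx_j)_{j\le d}$. For each $k$,
take a grid of half-open cubes of side $a_k$ in $\mathbb R^d$. A cube $G$ defines
a cell $z^{-1}(G)\subset[0,1]^d$ and a bump
\[
 \phi_G(x)=\operatorname{dist}_\infty(z(x),\mathbb R^d\setminus G)\le a_k/2,
\]
which vanishes outside the cell. Keep the cubes whose cells meet $E_k$.

Under a uniformly random shift of the grid, a given point is at distance at
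least $a_k/(4d)$ from the complement of its cube with probability
$(1-1/(2d))^d\ge1/2$. So we can fix a shift for which the cubes kept at level $k$
satisfy
\[
 \sum_G\|\phi_G\|_Q^2\ge\frac{a_k^2Q(E_k)}{32d^2}
 \ge2^{-11}d^{-2}\int_{E_k}\psi^2\,dQ .
\]
On a cell kept at level $k$ we have $\frac382^{-k}<\psi\le\frac982^{-k}$. Cells
whose levels differ by at least two are therefore disjoint. By retaining either
the even or the odd levels, we obtain disjoint cells with
\begin{equation}\label{bumps}
 \sum_G\|\phi_G\|_Q^2\ge2^{-12}d^{-2}\int\psi^2\,dQ .
\end{equation}

For signs $v=(v_G)$, put $g_v=(c_0/2)\sum_Gv_G\phi_G$. Then $|g_v|\le c_0\psi$.
Within a cell, $g_v$ is $(c_0/2)$-Lipschitz. If $x$ and $x'$ share no cell, then
$|g_v(x)|$ and $|g_v(x')|$ are each at most $(c_0/2)|x-x'|_\lambda$. So $g_v$ is
$c_0$-Lipschitz.

A cell of level $k$ lies in $B_\lambda(x,a_k)$ for some $x$ with $a_k<\psi(x)$.
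Hence $\int\phi_G^2\,d\nu\le1/2$. Changing the sign $v_G$ gives a
Kullback--Leibler divergence of $c_0^2\int\phi_G^2\,d\nu/(2\sigma^2)\le1/4$, and so
a total variation distance below $1/2$, by Pinsker's inequality. For any value of
$\tilde f$, the losses on this cell under the two signs add up to at least
$c_0^2\|\phi_G\|_Q^2/2$. The two risks on the cell thus add up to at least
$c_0^2\|\phi_G\|_Q^2/4$. Averaging over $v$ and summing over the cells gives an
average risk of at least $(c_0^2/8)\sum_G\|\phi_G\|_Q^2$. Now use \eqref{bumps}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:old}}

Let $\delta=\hat f_s-f_s$, and let $W_i(x,\Theta)$ be the weights of a residual
tree. The error of TLCRF at $x$ is
\[
 \{\hat R^\circ(x)-R(x)\}+\delta(x)
 -\E_\Theta\sum_iW_i(x,\Theta)\,\delta(X_i^{(t)}).
\]
Condition on $D_s$, on the data used for the split probabilities, and on
$\Theta$. Then $\delta$ and the partition are fixed. By Jensen's inequality, and
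summing over the leaves $G$ of positive mass,
\[
 \E\Bigl\|\sum_iW_i\,\delta(X_i^{(t)})\Bigr\|_Q^2
 \le\sum_GQ(G)\,\Pr(G\text{ is nonempty})\,\frac{\int_G\delta^2\,dQ}{Q(G)}
 \le\|\delta\|_Q^2 .
\]
By Jensen's inequality for $\E_\Theta$ and Minkowski's inequality, the root MSE is
at most $(\E\|\hat R^\circ-R\|_Q^2)^{1/2}+2(\E\|\delta\|_Q^2)^{1/2}$. Squaring
gives the result. \qed

\subsection{Proof of Lemma~\ref{l:score}}

Fix $\Theta$. The level $K=K(x)$ and the set of observations averaged in $T(x)$
are $\G$-measurable. There are at least $4^K$ such observations, and each has
$|X_i-x|_\lambda\le2^{1-K}$ and $e_i\le2^{-K}$. Minkowski's inequality gives
\[
 \|T(x)-g(x)\|_\G\le2L\,2^{-K}+(A'2^{-K}+\eta)+\sigma2^{-K}.
\]
Applying it again to the average over $\Theta$,
\[
 \|\hat g(x)-g(x)\|_\G\le(A+A')\frac{\E_\Theta2^K}{\E_\Theta4^K}+\eta .
\]
The result follows from $\E_\Theta2^K\le(\E_\Theta4^K)^{1/2}$. \qed

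\subsection{Proof of Lemma~\ref{l:size}}

We first show that, for each $k\ge0$,
\begin{equation}\label{pad}
 \Pr\nolimits_\Theta\bigl\{\text{the level $k$ node of $x$ contains }
 B_\lambda(x,2^{-k}/(2m))\bigr\}\ge1/2 .
\end{equation}
This is clear if $k=0$ or $l=0$. Otherwise let $a=2^{1-k}$. The node boundaries in
coordinate $j$ lie in $\Theta_j+a\mathbb Z$. Since $m$ is odd, the residues of
$1/m,\dots,m/m$ modulo $a$ are $0,a/m,\dots,(m-1)a/m$, in some order. So the
closed interval of length $a/(2m)$ centered at $\lambda_jx_j$ contains a boundary
with probability at most $1/m$. For $\Theta_j$ uniform on $(0,1]$, the
probability is at most $1/(2m)$. A union bound and $l/m<1/2$ give \eqref{pad}.

Write $\tau=\tau(x)$. If $2m\tau>1$, the lemma follows from $\hat e\le1$.
Otherwise choose $k\ge0$ with $2^{-k-1}<2m\tau\le2^{-k}$. The number $N$ of
observations in $B_\lambda(x,\tau)\cap\{\rho\le\tau\}$ is binomial, with mean
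$\beta\ge\tau^{-2}\ge4\cdot4^k$. By Chebyshev's inequality,
$\Pr(N<\beta/2)\le4/\beta\le4\tau^2$.

Suppose that $N\ge\beta/2$. For every $\Theta$ in the event \eqref{pad}, the level
$k$ node of $x$ admits these $N\ge4^k$ observations, so $K(x)\ge k$. Then
$\hat e(x)^2\le2\cdot4^{-k}\le32m^2\tau^2$. Altogether
$\E\hat e(x)^2\le(32m^2+4)\tau^2\le36m^2\tau^2$. \qed

\subsection{Proof of Theorem~\ref{t:key}}

Let $H=\{h\le\tau/10\}$. Outside $H$ we have $\tau^2\le100h^2$. It remains to show
that
\begin{equation}\label{onH}
 \int_{H\cap\{\tau\ge3\rho\}}\tau^2\,d\mu\le36\int h^2\,d\mu .
\end{equation}

For $x\in H$, the ball $B_\lambda(x,\tau(x)/5)$ contains $B_\lambda(x,2h(x))$. By
\eqref{mass}, the integral of $h^2$ over it is at least $1/(4n)$. A disjoint
family of such balls therefore has at most $4n\int h^2\,d\mu$ members. Take a
maximal disjoint family, with centers $x_1,\dots,x_N$, and put
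$\tau_i=\tau(x_i)$.

Let $x\in H$. By maximality, its ball meets the ball of some $x_i$. Since $\tau$ is
$1$-Lipschitz,
\[
 |x-x_i|_\lambda\le\frac{\tau(x)+\tau_i}5\le\frac{2\tau_i+|x-x_i|_\lambda}5 .
\]
Thus $|x-x_i|_\lambda\le\tau_i/2$ and $\tau(x)\le3\tau_i/2$. If also
$\tau(x)\ge3\rho(x)$, then $\rho(x)\le\tau_i/2$. So $H\cap\{\tau\ge3\rho\}$ is
covered by the sets
\[
 U_i=B_\lambda(x_i,\tau_i/2)\cap\{\rho\le\tau_i/2\}.
\]
The radius $\tau_i/2$ is smaller than the minimum in \eqref{tau} at $x_i$, so
$\mu(U_i)<4/(n\tau_i^2)$. On $U_i$ we have $\tau\le3\tau_i/2$. Hence
$\int_{U_i}\tau^2\,d\mu\le9/n$. Summing over $i\le N\le4n\int h^2\,d\mu$ proves
\eqref{onH}. \qed

\subsection{Proof of Theorem~\ref{t:main}}

We bound the risk of $\hat f_{\lambda',\eta'}$ for any
$(\lambda',\eta')\in[0,1]^{d+1}$ that has the same zero entries as
$(\lambda,\eta)$ and satisfies
\begin{equation}\label{round}
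 \lambda_j\le\lambda_j'\le(2\lambda_j)\vee n_t^{-1},\qquad
 \eta\le\eta'\le(2\eta)\vee n_t^{-1}.
\end{equation}
This includes $(\lambda,\eta)$ itself. The function $R$ is $L$-Lipschitz for
$|\cdot|_{\lambda'}$.

\emph{The error given the features.} Lemma~\ref{l:score} with $\xi_i=0$ gives
\[
 \|\hat f_s(x)-f_s(x)\|_\G\le A\hat e_s(x),\qquad
 \|\hat f_t(x)-f_t(x)\|_\G\le A\hat e_t(x).
\]
The residuals equal $R(X_i^{(t)})+\xi_i+\epsilon_i^{(t)}$, where
\[
 \xi_i=(f_t-f_s-R)(X_i^{(t)})+(f_s-\hat f_s)(X_i^{(t)}),\qquad
 \|\xi_i\|_\G\le\eta+A\hat e_s(X_i^{(t)}).
\]
The scores depend only on features, so they are $\G$-measurable.
Lemma~\ref{l:score} now gives $\|\hat R(x)-R(x)\|_\G\le2A\hat e_R(x)+\eta$, and
hence
\[
 \|\hat f_s(x)+\hat R(x)-f_t(x)\|_\G\le A\hat e_s(x)+2A\hat e_R(x)+2\eta .
\]
The choice in Step 3 is $\G$-measurable, and truncation does not increase the
error. Therefore
\begin{equation}\label{cond}
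 \|\hat f_{\lambda',\eta'}(x)-f_t(x)\|_\G^2\le(3A+2)^2F(x),\qquad
 F=\min\{\hat e_t^2,\ \hat e_s^2+\hat e_R^2+\eta'^2\}.
\end{equation}

\emph{Expectation over the target features.} Condition on $D_s$, and let
$n=\lfloor n_t/2\rfloor\ge n_t/4$. Let $h$ and $\tau$ be given by \eqref{h} and
\eqref{tau} with this $n$, $\mu=Q$, weights $\lambda'$ and $\rho=\hat e_s$. By
\eqref{round} and $h_R\ge n_t^{-1/2}$, we have
$B_\lambda(x,h_R(x))\subset B_{\lambda'}(x,2h_R(x))$. Since $4n\ge n_t$, this gives
$h\le2h_R$. In the same way, $h_{n,Q,\one}\le2h_t$.

Put $\kappa=36(2d+1)^2$ and $\kappa'=36(2l+1)^2$. By Lemma~\ref{l:size}, at every
$x$,
\[
 \E[\hat e_t^2\mid D_s]\le4\kappa h_t^2,\qquad
 \E[\hat e_R^2\mid D_s]\le\kappa'\tau^2
 \le9\kappa'\hat e_s^2+\kappa'\tau^2\,\I\{\tau\ge3\hat e_s\}.
\]
The expectation of a minimum is at most the minimum of the expectations. Using
also $\eta'^2\le4\eta^2+n_t^{-2}$, we get
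\[
 \E[F\mid D_s]\le\min\{4\kappa h_t^2,\ 10\kappa'\hat e_s^2+4\eta^2\}
 +n_t^{-2}+\kappa'\tau^2\,\I\{\tau\ge3\hat e_s\}.
\]
By Theorem~\ref{t:key}, the $Q$-integral of the last term is at most
$136\kappa'\int h^2\,dQ\le544\kappa'\Psi_2$, for every value of $D_s$. Also
$n_t^{-2}\le\Psi_2$.

\emph{Expectation over the source features.} Lemma~\ref{l:size} gives
$\E\hat e_s^2\le\kappa h_s^2$. The expectation of the minimum above is thus at
most
\[
 \min\{4\kappa h_t^2,\ 10\kappa\kappa'h_s^2+4\eta^2\}
 \le11\kappa\kappa'\{h_t\wedge(h_s\vee\eta)\}^2 .
\]
Integrating and using \eqref{cond}, we conclude that
\begin{equation}\label{cand}
 \E\|\hat f_{\lambda',\eta'}-f_t\|_Q^2
 \le(3A+2)^2\kappa'\,(11\kappa\Psi_1+545\Psi_2).
\end{equation}
This proves \eqref{known}.

\emph{The weighting step.} Round each entry of $(\lambda,\eta)$ up to the nearest
element of $\{0,2^{-J},\dots,2^{-1},1\}$. The result $(\lambda',\eta')$ has the
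same zero entries and satisfies \eqref{round}. It has at most $l+1$ nonzero
entries, and at most $b$ of these differ from $1$. Since
$(1-1/(d+2))^{d+1}\ge1/e$,
\[
 \log\frac1{\pi(\lambda',\eta')}\le1+(l+1)\log(2d+4)+b\log J .
\]
Apply Lemma~\ref{l:agg} given $(D_s,D_t')$, with $N\ge n_t/2$. Taking expectations
and using \eqref{cand} gives \eqref{adapt}. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Put $c_0=\min(L,M,\sigma,1)$. We apply Lemma~\ref{l:assouad} to three subfamilies
of $\mathcal F(\lambda,\eta)$.
\begin{enumerate}
\item[(a)] Take $f_s=f_t=g$ and $R=0$. Use the weights $\one$, with
$\nu=n_sP+n_tQ$ and $\psi=h_s\wedge h_t$.
\item[(b)] If $\eta>0$, take $f_s=R=0$ and $f_t=g$. Use the weights $\one$, with
$\nu=n_tQ$ and $\psi=h_t\wedge\eta$. Here $|g|\le c_0\psi\le\eta$, as required.
\item[(c)] Take $f_s=0$ and $f_t=R=g$. Use the weights $\lambda$, with $\nu=n_tQ$
and $\psi=h_R$. Here $g$ is also $L$-Lipschitz for $|\cdot|_{\one}$, since
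$|\cdot|_\lambda\le|\cdot|_{\one}$.
\end{enumerate}
In each case the conditions on $\psi$ follow from \eqref{h} and
Lemma~\ref{l:spread}. In (b) and (c), the law of $D_s$ does not depend on $g$.
Since
\[
 h_t\wedge(h_s\vee\eta)=(h_t\wedge h_s)\vee(h_t\wedge\eta),
\]
the integrals $\int\psi^2\,dQ$ in these cases add up to at least $\Psi_1+\Psi_2$.
The theorem follows with $c=2^{-15}c_0^2/3$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Lemma~\ref{l:spread} gives $\Psi_2\ge1/n_t$. For the upper bound, divide each of
the $l$ features with $\lambda_j>0$ into $q=\lfloor n_t^{1/(l+2)}\rfloor$ equal
intervals. On each resulting cell $G$ of positive mass,
$h_R\le q^{-1}\vee(n_tQ(G))^{-1/2}$. Hence
$\Psi_2\le q^{-2}+q^l/n_t\le5n_t^{-2/(l+2)}$.

Now let $Q$ be uniform. Then $v(r)\le Q(B_\lambda(x,r))\le v(2r)$, where
\[
 v(r)=\prod_{j:\lambda_j>0}\Bigl(1\wedge\frac r{\lambda_j}\Bigr)
 =\min_{0\le k\le l}\frac{r^k}{\lambda_{(1)}\cdots\lambda_{(k)}} .
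\]
We have $nr^2v(r)\ge1$ if and only if
$r\ge r_*:=\max_{0\le k\le l}(\lambda_{(1)}\cdots\lambda_{(k)}/n)^{1/(k+2)}$. So
$r_*/2\le h_{n,Q,\lambda}\le r_*$ everywhere. For $\lambda\in\{0,1\}^d$ we have
$r_*=n^{-1/(l+2)}$. This determines $h_R$, and the case $\lambda=\one$ determines
$h_s$ and $h_t$. Substituting them gives the stated order of $\Psi_1+\Psi_2$. The
last assertion follows from Theorems~\ref{t:main} and \ref{t:lower}. \qed

\subsection{Proof of Proposition~\ref{p:filter}}

If $x_d\ge\gamma$ and $r\le1$, then $P(B_{\one}(x,r))\ge r^d$, so
$h_s(x)\le n_s^{-1/(d+2)}$. The remaining set has $Q$-mass $\gamma$, and
$h_t\le n_t^{-1/(d+2)}$ everywhere. Thus
\[
 \Psi_1+\Psi_2\le n_s^{-2/(d+2)}+\gamma n_t^{-2/(d+2)}+n_t^{-2/(l+2)}
 \le3n_t^{-5/(2d+4)},
\]
and Theorem~\ref{t:main} gives the first claim.

For the second, let $g(x)=c_1\max(\gamma-x_d,0)$ with $c_1=L\wedge M$. Consider
the two models $f_s=f_t=\pm g$, built from the same features, errors and
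randomization. The source data coincide, because $g=0$ on the support of $P$. The
two estimates therefore satisfy
\[
 \tilde f_+(x)-\tilde f_-(x)=2\sum_iW_i(x)\,g(X_i^{(t)}).
\]
The weights are independent of the $d$th feature and sum to one. Given the
weights, the right side thus has mean $2\int g\,dQ=c_1\gamma^2$. Hence
$\E\tilde f_+(x)^2+\E\tilde f_-(x)^2\ge c_1^2\gamma^4/2$. On $\{x_d\ge\gamma\}$,
which has mass at least $1/2$, the target function is zero in both models. One of
the two risks on this set is therefore at least
$c_1^2\gamma^4/8=2^{-7}c_1^2n_t^{-4/(2d+4)}$. \qed

\subsection{Proof of Proposition~\ref{p:dcov}}

Let $n=\lfloor n_t/2\rfloor$ and $\delta=\hat f_s-f_s$. Let $\hat\omega_j^\circ$ be
computed like $\hat\omega_j$, but from $Z_i^\circ=R(X_i^{(t)})+\epsilon_i^{(t)}$.
Since $Z_i=Z_i^\circ-\delta(X_i^{(t)})$, the triangle inequality in
\eqref{kernel} gives
\[
 \max_j|\hat\omega_j-\hat\omega_j^\circ|\le\frac8n\sum_i|\delta(X_i^{(t)})| .
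\]
The statistic $\hat\omega_j^\circ$ is a U-statistic of order four. Its mean is
$\omega_j$, by the moment formula for distance covariance in
\citet[Remark 3]{szekely2007}. Its kernel has second moment at most
$64(4M^2+\sigma^2)$, and its variance is at most $4/n$ times this moment
\citep{hoeffding1948}. Therefore
\[
 \E\max_j(\hat\omega_j-\omega_j)^2
 \le128\,\E\|\delta\|_Q^2+\frac{512\,d\,(4M^2+\sigma^2)}n
 \le C'\bigl(n_s^{-2/(d+2)}+n_t^{-1}\bigr),
\]
where we used Lemmas~\ref{l:score} and \ref{l:size} for $\delta$.

For $j\notin S$, independence gives $\omega_j=0$. So the $l$ top-ranked features
form $S$ whenever $\max_j|\hat\omega_j-\omega_j|<\omega_*/2$. By Markov's
inequality, this fails with probability
$p\le4C'\omega_*^{-2}(n_s^{-2/(d+2)}+n_t^{-1})$. Every candidate has loss at most
$4M^2$. Lemma~\ref{l:agg}, applied given $(D_s,D_t')$, yields
\[
 \E\|\hat f_{\rm dc}-f_t\|_Q^2\le3\,\E\|\hat f_{\lambda,0}-f_t\|_Q^2
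 +12M^2p+\frac{8V\log(d+1)}{n_t},
\]
where $\lambda$ is the indicator of $S$. The result follows from \eqref{known} and
Corollary~\ref{cor}. \qed

\begin{thebibliography}{99}\small
\bibitem[Bastani(2021)]{bastani2021} Bastani, H. (2021). Predicting with proxies:
Transfer learning in high dimension. \emph{Management Science} \textbf{67}.
\bibitem[Biau(2012)]{biau2012} Biau, G. (2012). Analysis of a random forests
model. \emph{J. Mach. Learn. Res.} \textbf{13}.
\bibitem[Breiman(2001)]{breiman2001} Breiman, L. (2001). Random forests.
\emph{Machine Learning} \textbf{45}.
\bibitem[Cai and Pu(2024)]{caipu2024} Cai, T. T. and Pu, H. (2024). Transfer
learning for nonparametric regression: Non-asymptotic minimax analysis and
adaptive procedure. arXiv:2401.12272.
\bibitem[Catoni(2012)]{catoni2012} Catoni, O. (2012). Challenging the empirical
mean and empirical variance: A deviation study. \emph{Ann. Inst. Henri
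Poincar\'e Probab. Stat.} \textbf{48}.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007} Cesa-Bianchi, N., Mansour, Y. and
Stoltz, G. (2007). Improved second-order bounds for prediction with expert
advice. \emph{Machine Learning} \textbf{66}.
\bibitem[Chai et~al.(2026)]{chai2026} Chai, J., Fan, J., Gao, C. and Yin, Q.
(2026). SMART fine-tuning factor augmented neural Lasso. arXiv:2604.12288.
\bibitem[Chan(1998)]{chan1998} Chan, T. M. (1998). Approximate nearest neighbor
queries revisited. \emph{Discrete Comput. Geom.} \textbf{20}.
\bibitem[Clemens-Sewall and O'Reilly(2026)]{clemens2026} Clemens-Sewall, M. V. and
O'Reilly, E. (2026). Ensembles of random partition-based models under covariate
shift. arXiv:2611.05195.
\bibitem[Grinsztajn et~al.(2022)]{grinsztajn2022} Grinsztajn, L., Oyallon, E. and
Varoquaux, G. (2022). Why do tree-based models still outperform deep learning on
typical tabular data? \emph{NeurIPS}.
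\bibitem[Hoeffding(1948)]{hoeffding1948} Hoeffding, W. (1948). A class of
statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}
\textbf{19}.
\bibitem[Hofer and Viterbo(1992)]{hofer1992} Hofer, H. and Viterbo, C. (1992). The
Weinstein conjecture in the presence of holomorphic spheres. \emph{Comm. Pure
Appl. Math.} \textbf{45}.
\bibitem[Jocteur et~al.(2026)]{jocteur2026} Jocteur, B.-A., Maume-Deschamps, V.
and Ribereau, P. (2026). Transfer learning for causal forest. arXiv:2606.07693.
\bibitem[Juditsky et~al.(2008)]{juditsky2008} Juditsky, A., Rigollet, P. and
Tsybakov, A. B. (2008). Learning by mirror averaging. \emph{Ann. Statist.}
\textbf{36}.
\bibitem[Klusowski(2021)]{klusowski2021} Klusowski, J. M. (2021). Sharp analysis
of a simple model for random forests. \emph{AISTATS}.
\bibitem[Kpotufe and Martinet(2021)]{kpotufe2021} Kpotufe, S. and Martinet, G.
(2021). Marginal singularity and the benefits of labels in covariate-shift.
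\emph{Ann. Statist.} \textbf{49}.
\bibitem[Li and Paul(2025)]{lipaul2025} Li, C. and Paul, S. (2025). Transfer
learning with distance covariance for random forest: Error bounds and an EHR
application. arXiv:2510.10870.
\bibitem[Li et~al.(2012)]{li2012} Li, R., Zhong, W. and Zhu, L. (2012). Feature
screening via distance correlation learning. \emph{J. Amer. Statist. Assoc.}
\textbf{107}.
\bibitem[Li et~al.(2022)]{li2022} Li, S., Cai, T. T. and Li, H. (2022). Transfer
learning for high-dimensional linear regression: Prediction, estimation and
minimax optimality. \emph{J. R. Stat. Soc. Ser. B} \textbf{84}.
\bibitem[Lin and Reimherr(2025)]{lin2025} Lin, H. and Reimherr, M. (2025).
Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax
optimal. arXiv:2501.10870.
\bibitem[Mourtada et~al.(2020)]{mourtada2020} Mourtada, J., Ga\"iffas, S. and
Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests.
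\emph{Ann. Statist.} \textbf{48}.
\bibitem[Pathak et~al.(2022)]{pathak2022} Pathak, R., Ma, C. and Wainwright, M. J.
(2022). A new similarity measure for covariate shift with applications to
nonparametric regression. \emph{ICML}.
\bibitem[Reeve et~al.(2021)]{reeve2021} Reeve, H. W. J., Cannings, T. I. and
Samworth, R. J. (2021). Adaptive transfer learning. \emph{Ann. Statist.}
\textbf{49}.
\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{schmidt2024} Schmidt-Hieber, J.
and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least
squares estimator with applications to transfer learning. \emph{Bernoulli}
\textbf{30}.
\bibitem[Stone(1977)]{stone1977} Stone, C. J. (1977). Consistent nonparametric
regression. \emph{Ann. Statist.} \textbf{5}.
\bibitem[Sz\'ekely et~al.(2007)]{szekely2007} Sz\'ekely, G. J., Rizzo, M. L. and
Bakirov, N. K. (2007). Measuring and testing dependence by correlation of
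distances. \emph{Ann. Statist.} \textbf{35}.
\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A. B. (2009). \emph{Introduction
to Nonparametric Estimation}. Springer.
\bibitem[Xiang et~al.(2026)]{xiang2026} Xiang, P., Zhou, L. and Yang, Y. (2026).
Synergistic learning in domain adaptation with a known link: A minimax
understanding. arXiv:2610.15576.
\bibitem[Zamolodtchikov(2026)]{zam2026} Zamolodtchikov, P. (2026). A minimax theory
of nonparametric regression under covariate shift. arXiv:2603.05897.
\bibitem[Zhang et~al.(2024)]{zhang2024} Zhang, Y., Ji, W. and Bradic, J. (2024).
Adaptive split balancing for optimal random forest. arXiv:2402.11228.
\end{thebibliography}

\end{document}
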